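# Model-based RL without Transitions: Limits and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The signed value moment matching loss of Vemula et al. (2023) has a property that seems to have gone unnoticed: its minimizer does not depend on the observed next states. Given the expert's own distribution, model-based reinforcement learning (MBRL) can therefore run on unpaired state-action *snapshots*. We ask whether this remains possible when the exploration distribution only covers the expert, with coefficient $\mathcal C$.

For general finite model classes and effective horizon $H$, we show that the best normalized performance gap attainable with polynomially many snapshots is $1-\mathcal C^{-H}$, up to a term that vanishes as $H$ grows. For known modes mixed by an unknown kernel function, we give an algorithm that attains any gap $\epsilon$ at any $\mathcal C$ from polynomially many snapshots, with no dependence on the feature dimension. Replacing the kernel function by one halfspace makes the problem exponentially hard. The algorithm needs no resets and uses only the states of the exploration data, which need not come from any policy. If it also sees its own transitions, it works for every finite model class.

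## 1 Introduction

MBRL methods fit a model to triples $(s,a,s')$ and compute a policy in that model. In the framework of Ross & Bagnell (2012) and Vemula et al. (2023), the triples come from the learned policy and from an exploration distribution $\nu$. The learner then competes with every policy whose occupancy is at most $\mathcal C\nu$.

Sometimes no triples exist. Sequencing a cell destroys it, and an anonymous survey cannot link a respondent to an earlier answer. One can apply a policy to a population and sample the result, but each individual is seen once.

Appendix B.2 of Vemula et al. (2023) suggests that this may be enough. For the current value function $V$, it fits the model with the signed loss

$$
\ell(M)=\mathbb E_{\text{learner}}\big[V(s')-(MV)(s,a)\big]+\mathbb E_{\nu}\big[(MV)(s,a)-V(s')\big]. \tag{1}
$$

The terms containing $s'$ are constant in $M$, so deleting every next state leaves the algorithm unchanged. Its regret bound is stated for the case where $\nu$ is the expert's occupancy, a restriction presented as a simplification. This raises our question: **does MBRL with an exploration distribution need to observe transitions at all?**

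We make three contributions.

- **The worst-case price of discarding transitions.** It is $1-\mathcal C^{-H}$ (Theorems 4.2 and 4.3). The restriction to the expert's occupancy is thus essential, and a constant gap appears already at $\mathcal C=1+1/H$.
- **An algorithm that avoids this price.** SNAPS learns from snapshots whenever the unknown part of the dynamics is close to a low-dimensional linear space under each input distribution (Theorem 7.2). Being easy to learn from labeled examples is not enough (Theorem 7.3).
- **A reduction from global to local model fitting.** It suffices to predict the effect of small changes to the current policy (Theorem 6.2). Consequently, a learner that sees its own transitions needs only states from $\nu$, for every finite class (Theorem 7.4).

## 2 Related Work

**RL with an exploration distribution.** Kakade & Langford (2002) use resets to $\nu$. Krishnamurthy et al. (2025) and Li (2026) study the limits of such resets for policy classes. Ross & Bagnell (2012), Vemula et al. (2023) and the offline method of Uehara & Sun (2022) use transitions from $\nu$.

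The closest work on weaker data is Song et al. (2024), whose offline data consist of states and whose learner sees full trajectories. Their guarantees require resets, or *admissible* data generated by a policy, and they give evidence of hardness otherwise. Theorem 7.4 needs neither condition, although it assumes a model class where they use value functions.

**Exploration objectives.** Hazan et al. (2019) maximize concave functions of the occupancy with a planning oracle. Amortila et al. (2024) use a smoothed density ratio like our bonus, for a known distribution that covers all policies. Our analysis borrows optimism on rarely visited states from Agarwal et al. (2020) and conservative steps from Kakade & Langford (2002). What we add is that *local* optimality suffices when only one policy is covered.

**Linear structure.** Modi et al. (2020) study state-dependent linear combinations of known models. Their bounds use transitions and depend on the feature dimension. Elimination by average errors goes back to Jiang et al. (2017). Our counting lemma combines the elliptical potential argument with the observation that greedy selection is controlled by Kolmogorov width (Binev et al., 2011). Our width is similar to the approximate dimensions of Kamath et al. (2020).

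**Aggregate observations.** Weinreb et al. (2018) discuss why snapshots do not determine uncontrolled dynamics. Our lower bounds use the orthogonality argument of statistical query learning (Blum et al., 1994). Lemma 4.1 adapts the boosting proof of the dense model theorem (Trevisan et al., 2009).

## 3 Preliminaries

The MDP has a finite but arbitrarily large state space $\mathcal S$ and a set $\mathcal A$ of $A\ge2$ actions. The cost $c:\mathcal S\times\mathcal A\to[0,1]$, start distribution $\omega$ and discount $\gamma$ are known, and $H=1/(1-\gamma)$. The true dynamics $M^\star$ belong to a known finite class $\mathcal M$.

Policies are stationary and randomized. We write $D^M_\pi$ and $d^M_\pi$ for the normalized discounted state-action and state occupancies, and

$$j_M(\pi)=\langle D^M_\pi,c\rangle\in[0,1]$$

for the normalized cost. We omit $M$ when it is $M^\star$. The state transition matrix of $\pi$ in $M$ is $M_\pi$.

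A policy $\pi^\star$ is *covered* if $D_{\pi^\star}\le\mathcal C\nu$. It is *state-covered* if this inequality holds for the state marginals, which is weaker. The learner knows $\mathcal C\ge 1$, and $\epsilon\in(0,1)$ is the target accuracy.

### 3.1 Snapshot Framework

At each step, a *snapshot learner* either draws a pair $(s,a)$ from $\nu$, or names a policy $\pi$ and receives one independent draw from $D_\pi$. It eventually outputs a policy $\hat\pi$. We count all draws and do not restrict computation.

### 3.2 Challenges in Learning from Snapshots

The first challenge is that **the dynamics may be unidentifiable**. Let one model leave the state unchanged, and let another redraw it from $\omega$. Both give $d_\pi=\omega$ for every policy. An analysis cannot rely on small one-step prediction error.

The second is that **$\nu$ does not say how to reach its states**. It may put most of its mass on unreachable ones, and the learner can test a model only where its own policies go.

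## 4 The Price of Discarding Transitions

We cannot estimate an arbitrary $\nu$ on a large space. We can, however, replace it by an explicit distribution that serves the same purpose. All proofs are in Appendix A.

**Lemma 4.1 (Explicit cover).** *Let $m_\pi$ denote either $D_\pi$ or $d_\pi$, let $\nu$ be a distribution on the corresponding space, and let $\eta\in(0,1)$. From $\mathrm{poly}(\mathcal C,H,\ln A,\ln|\mathcal M|,1/\eta)$ draws of $\nu$, one can compute a distribution $q$ such that the following holds with probability $0.99$. For every $\pi^\star$ with $m_{\pi^\star}\le\mathcal C\nu$, some policy $\pi^\circ$ satisfies*

$$
j(\pi^\circ)\le j(\pi^\star)+\eta,\qquad \sum_x\big(m_{\pi^\circ}(x)-\mathcal Cq(x)\big)_+\le\eta. \tag{2}
$$

Cloning the action distribution of $q$ gives a first guarantee, without any interaction.

**Theorem 4.2.** *From $\mathrm{poly}(\mathcal C,H,\ln A,\ln|\mathcal M|,1/\epsilon)$ draws of $\nu$, one can compute $\hat\pi$ such that, with probability $0.99$, every covered $\pi^\star$ satisfies*

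$$j(\hat\pi)-j(\pi^\star)\le 1-\mathcal C^{-H}+\epsilon.$$

In the worst case, interaction adds essentially nothing.

**Theorem 4.3.** *For all $H\ge3$ and $\mathcal C\ge1$, there are arbitrarily large classes $\mathcal M$ with $A\le4\sqrt H$, each with a distribution $\nu$, such that every model has a covered policy of cost zero. Every snapshot learner that uses $n$ draws has, for some $M^\star\in\mathcal M$,*

$$
\mathbb E\,j(\hat\pi)\ \ge\ 1-\mathcal C^{-H}-\frac{7\ln H}{\sqrt H}-\frac{4H(n+1)}{\sqrt{|\mathcal M|}}.
$$

The signed loss (1) defines a snapshot learner. Hence it has no guarantee of vanishing regret under general coverage that is polynomial in $\mathcal C$, $H$, $A$ and $\ln|\mathcal M|$. The usual change of measure from $D_{\pi^\star}$ to $\mathcal C\nu$ is unavailable because it requires a nonnegative integrand.

## 5 Performance Difference via Advantage on the Learner's States

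To improve on cloning, we need an objective whose progress can be checked where the learner already goes. Fix a state distribution $q$ and a weight $\lambda>0$, and put $\delta=\lambda/(2H)$. Define

$$
\Phi_M(\pi)=-j_M(\pi)+\lambda\sum_{s:\,q(s)>0}q(s)\ln\!\Big(1+\frac{d^M_\pi(s)}{\delta q(s)}\Big). \tag{3}
$$

In the true model, the derivative of the second term with respect to $d_\pi(s)$ is the bonus

$$b_\pi(s)=\frac{\lambda q(s)}{d_\pi(s)+\delta q(s)}\in[0,2H],$$

which we set to zero where $q(s)=0$. Let $Q$ and $V$ be the true, unnormalized value functions of $\pi$ for the reward $1-c+b_\pi$. They take values in $[0,G]$, where $G=3H^2$. Write

$$\mathrm{Adv}(\pi)=\mathbb E_{s\sim d_\pi}\big[\max_aQ(s,a)-V(s)\big].$$

**Lemma 5.1.** *If $\sum_s(d_{\pi^\circ}(s)-\mathcal Cq(s))_+\le\eta$, then every policy $\pi$ satisfies*

$$j(\pi)-j(\pi^\circ)\le\lambda+\frac{2\mathcal CH}{\lambda}\,\mathrm{Adv}(\pi)+G\eta.$$

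The decomposition of Vemula et al. (2023) measures advantage on the expert's states. Lemma 5.1 measures it only on the learner's states. It does not require any policy to match $q$, or even to reach most of it.

## 6 SNAPS: Snapshot Policy Search

Lemma 5.1 suggests climbing $\Phi$ by small steps. Set

$$
\lambda=\frac\epsilon3,\quad \eta=\frac{\epsilon}{6G},\quad \xi=\frac{\epsilon^2}{90\,\mathcal CH},\quad \alpha=\frac\xi G,\quad t=\frac{\xi\alpha}{5H^2A},\quad \Delta=\frac{t\xi}{6H}.
$$

Let $\Pi_\alpha$ contain the policies that give every action probability at least $\alpha/A$. The neighborhood of $\pi\in\Pi_\alpha$ is

$$\mathcal N(\pi)=\{(1-t)\pi+t\sigma:\sigma\in\Pi_\alpha\}.$$

It contains $\pi$ and lies in $\Pi_\alpha$. A model $\hat M$ is a *local fit at $\pi$* if

$$\|d^{\hat M}_{\pi'}-d_{\pi'}\|_1\le\Delta\quad\text{for all }\pi'\in\mathcal N(\pi).$$

This condition involves occupancies only, so it can hold when the dynamics are unidentifiable.

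> **Algorithm 1: SNAPS**
>
> 1. Compute $q$ from states of $\nu$ using Lemma 4.1. Let $\pi$ be uniform.
> 2. Obtain a local fit $\hat M$ at $\pi$.
> 3. Let $\pi'$ maximize $\Phi_{\hat M}$ over $\mathcal N(\pi)$.
> 4. If $\Phi_{\hat M}(\pi')-\Phi_{\hat M}(\pi)<2t\xi$, return $\pi$. Otherwise set $\pi\leftarrow\pi'$ and go to step 2.

**Lemma 6.1 (Small steps).** *For $\pi\in\Pi_\alpha$, every $\pi'\in\mathcal N(\pi)$ satisfies $\sum_{s,a}D_{\pi'}(s,a)^2/D_\pi(s,a)\le3$. Moreover, some $\pi'\in\mathcal N(\pi)$ satisfies*

$$\Phi(\pi')-\Phi(\pi)\ge t\,(\mathrm{Adv}(\pi)-2\xi).$$

**Theorem 6.2.** *Suppose step 1 succeeds and step 2 always returns a local fit. Then SNAPS stops within $1+3H/(t\xi)$ iterations, and $j(\hat\pi)\le j(\pi^\star)+\epsilon$ for every state-covered $\pi^\star$.*

## 7 Fitting the Model Locally

We say that $\mathcal M$ has *$k$ modes* if there are known transition kernels $P_1,\dots,P_k$ with

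$$M(\cdot\mid s,a)=\sum_{y=1}^k h_M(s,a,y)\,P_y(\cdot\mid s,a)\qquad(M\in\mathcal M),$$

where the *gate* $h_M(s,a,\cdot)$ is a probability vector. The modes themselves are arbitrary. For example, a known simulator with an unknown failure probability has two modes.

The *width* $W(\beta)$ is the least positive integer with the following property. For every distribution $\rho$ on $\mathcal S\times\mathcal A$, some subspace of $L_2(\rho;\mathbb R^k)$ of at most that dimension is within distance $\beta$ of every gate. The subspace may depend on $\rho$.

Set

$$
\mu=\frac{\Delta}{2H\sqrt{3k}},\qquad W=W(\mu/8),\qquad N=\lfloor11W\ln(8/\mu)\rfloor+1,\qquad \tau=\frac{\mu}{16\sqrt N}.
$$

> **Algorithm 2: Local fit from snapshots**
>
> 1. Set $\mathcal V=\mathcal M$.
> 2. While some $M,M'\in\mathcal V$ and $\pi'\in\mathcal N(\pi)$ have $\|d^M_{\pi'}-d^{M'}_{\pi'}\|_1>\Delta$:
>    - Use snapshots of $\pi'$ to find $\hat d$ with $\|\hat d-d_{\pi'}\|_1\le\tau$.
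>    - Delete every $M\in\mathcal V$ with $\|d^M_{\pi'}-\hat d\|_1>\tau$.
> 3. Return any member of $\mathcal V$.

**Lemma 7.1.** *If all estimates have the stated accuracy, Algorithm 2 returns a local fit after fewer than $N$ rounds.*

Combining the two algorithms gives our main guarantee.

**Theorem 7.2.** *For a class with $k$ modes, SNAPS with Algorithm 2 uses*

$$\mathrm{poly}(\mathcal C,H,A,k,W,\ln|\mathcal M|,1/\epsilon)$$

*snapshots. With probability $0.9$, it returns $\hat\pi$ with $j(\hat\pi)\le j(\pi^\star)+\epsilon$ for every state-covered $\pi^\star$.*

*In particular, suppose $h_M(s,a,y)=\langle w_{M,y},\varphi(s,a)\rangle$ in a Hilbert space of any dimension, with $\|\varphi\|\le1$ and $\sum_y\|w_{M,y}\|^2\le R^2$. Then $W(\beta)\le k\lceil R^2/\beta^2\rceil$, so $R$ can replace $W$ in the bound.*

The exploration distribution is necessary even for these kernel gates. Take a known binary tree of depth $\lfloor H\rfloor$ in which one secret leaf leads to a goal. The features $\varphi(s,a)=(1,e_s)/\sqrt2$ give $k=2$, $R^2=6$ and $\ln|\mathcal M|\le H$. Without $\nu$, finding the leaf takes $2^{\Omega(H)}$ episodes even with full trajectories.

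A polynomial dependence on $W$ is also necessary, since the classes of Theorem 4.3 have two modes and $W\le|\mathcal M|$. The next result shows that a single threshold can cause the same difficulty.

**Theorem 7.3.** *For every odd $m$, there is a class of $2^m$ models with $A=H=k=2$ whose gates are the halfspaces $\mathbf 1\{\langle\theta,x\rangle\ge i\}$. Here $\theta\in\{0,1\}^m$ is unknown, while $x\in\{0,1\}^m$ and $i\in\{1,\dots,m\}$ are part of the state. The uniform policy's occupancy $\nu$ covers an optimal policy $\pi^\star$ with $\mathcal C=2$. Every snapshot learner that uses $n$ draws has, for some model,*

$$\mathbb E\,j(\hat\pi)-j(\pi^\star)\ge\frac{1-(n+1)2^{-m/2}}{8m}.$$

Finally, pairing the learner's own samples removes the need for structure.

**Theorem 7.4.** *Suppose each draw from $D_\pi$ comes with its next state, while $\nu$ supplies only states. For every finite class, SNAPS can be implemented with $\mathrm{poly}(\mathcal C,H,A,\ln|\mathcal M|,1/\epsilon)$ samples and the performance guarantee of Theorem 7.2.*

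## 8 Discussion

Transitions from either source suffice for every finite realizable class. Uehara & Sun (2022) handle transitions from $\nu$, and Theorem 7.4 handles the learner's own. With neither, the worst-case gap is that of cloning, although kernel-gated dynamics remain learnable at every coverage level.

These results are statistical. They assume realizability, the polynomials have high degree, and the algorithms search over $\mathcal M$ and $\mathcal S$. Small width is sufficient, and dependence on it is unavoidable in the worst case, but we do not claim that it is necessary for each individual class.

## A Proofs

We use three standard facts.

- **F1** (Puterman, 1994). The state-action occupancies of stationary policies in a finite discounted MDP form a compact convex polytope.
- **F2** (Kakade & Langford, 2002). If $Q,V$ are the value functions of $\pi$ for a reward $r$, then $\langle D_{\pi'}-D_\pi,r\rangle=\mathbb E_{s\sim d_{\pi'}}[Q(s,\pi')-V(s)]$. Here $Q(s,\pi')$ averages over $a\sim\pi'(s)$.
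- **F3** (Devroye & Lugosi, 2001, Chapter 6). Suppose a known finite family $\mathcal P$ contains the sampling distribution. Then $O(\zeta^{-2}\ln(2|\mathcal P|/p))$ samples suffice to select a member within $\ell_1$ distance $\zeta$ of it, with probability $1-p$.

An *episode* starts from $\omega$ and continues with probability $\gamma$ after each action. Its last state-action pair has law $D_\pi$, and the expected sum of a function $f$ along it is $H\langle D_\pi,f\rangle$.

### A.1 Proofs for Section 4

**Proof of Lemma 4.1.** Let $q_0$ be the average, over $M\in\mathcal M$, of the uniform policy's occupancy in $M$. Put $L=\lceil H\ln(2/\eta)\rceil$ and $\Lambda=|\mathcal M|A^L$. For any policy, the contribution of the first $L$ time steps to $m_\pi$ is at most $\Lambda q_0$ pointwise. The remainder has mass $\gamma^L\le\eta/2$.

For each $M\in\mathcal M$ and $J\in\{0,\eta,\dots,\lceil1/\eta\rceil\eta\}$, form the set

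$$K=\{m^M_\pi:j_M(\pi)\le J\},$$

and discard the empty sets. The others are compact and convex by F1.

Maintain $q=q_0e^\phi$, starting from $\phi=0$, and let $Z=\{x:\phi(x)\ge\ln\Lambda\}$. For each $K$, the minimax theorem gives a function $g_K$ with values in $[0,1]$, vanishing on $Z$, such that

$$
\min_{m\in K}\sum_{x\notin Z}(m(x)-\mathcal Cq(x))_+=\min_{m\in K}\langle m-\mathcal Cq,g_K\rangle. \tag{4}
$$

Use fresh samples to estimate every $\langle\nu,g_K\rangle$ within $\zeta=\eta/(6\mathcal C)$. If some estimate exceeds $\langle q,g_K\rangle+2\zeta$, update

$$\phi\leftarrow\phi+4\zeta g_K-\ln\langle q,e^{4\zeta g_K}\rangle$$

and repeat. Otherwise stop.

Assume the estimates are accurate. By Hoeffding's lemma, an update increases $\langle\nu,\phi\rangle$ by at least

$$4\zeta\langle\nu-q,g_K\rangle-2\zeta^2\ge2\zeta^2.$$

An update never increases $\phi$ on $Z$, and increases it by at most $1$ elsewhere. Thus $\phi\le\ln\Lambda+1$ throughout, and there are at most $(\ln\Lambda+1)/(2\zeta^2)$ updates. Hoeffding's inequality and a union bound over rounds and sets give the sample bound.

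At termination, $\langle\nu-q,g_K\rangle\le3\zeta$ for every $K$. Choose $K$ with $M=M^\star$ and the smallest $J\ge j(\pi^\star)$. This set contains $m_{\pi^\star}\le\mathcal C\nu$, so (4) is at most $3\mathcal C\zeta=\eta/2$. Let $\pi^\circ$ attain the left side of (4). On $Z$ we have $q\ge\Lambda q_0$, so the excess of $m_{\pi^\circ}$ there is also at most $\eta/2$. This proves (2). ∎

**Proof of Theorem 4.2.** Apply Lemma 4.1 to state-action pairs with $\eta=\epsilon/(3H)$. Output $\hat\pi(a\mid s)=q(s,a)/q(s)$, acting arbitrarily where $q(s)=0$.

Fix a covered $\pi^\star$ and its $\pi^\circ$. On the support of $D_{\pi^\circ}$, define

$$f(s,a)=\min\Big\{1,\frac{\mathcal Cq(s,a)}{D_{\pi^\circ}(s,a)}\Big\},\qquad g(s)=\max\Big\{1,\frac{\mathcal Cq(s)}{d_{\pi^\circ}(s)}\Big\}.$$

Then $\hat\pi\ge\pi^\circ f/g$ and $f/g\le1$. The episode laws of the two policies therefore have common mass at least

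$$\mathbb E_{\pi^\circ}\prod_i\frac{f(s_i,a_i)}{g(s_i)}\ \ge\ \mathbb E_{\pi^\circ}\prod_i\frac1{g(s_i)}-H\langle D_{\pi^\circ},1-f\rangle.$$

By (2), $\langle D_{\pi^\circ},1-f\rangle\le\eta$ and $\langle d_{\pi^\circ},g\rangle\le\mathcal C+\eta$. Two applications of Jensen's inequality give

$$\mathbb E_{\pi^\circ}\prod_i\frac1{g(s_i)}\ge e^{-H\langle d_{\pi^\circ},\ln g\rangle}\ge(\mathcal C+\eta)^{-H}\ge\mathcal C^{-H}-H\eta.$$

Hence $j(\hat\pi)-j(\pi^\circ)\le1-\mathcal C^{-H}+2H\eta$. Adding $j(\pi^\circ)-j(\pi^\star)\le\eta$ finishes the proof. ∎

Both lower bounds use the following lemma.

**Lemma A.1.** *Let finitely many models $M_\theta$ share the exploration distribution $\nu$, and let $M_{\rm ref}$ be another model. Suppose that for every policy $\pi$, the average over $\theta$ of $\mathrm{TV}(D^{M_\theta}_\pi,D^{M_{\rm ref}}_\pi)$ is at most $\zeta$. Then every learner that uses $n$ draws has, for some $\theta$,*

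$$\mathbb E\,j_{M_\theta}(\hat\pi)\ge\min_\pi j_{M_{\rm ref}}(\pi)-(n+1)\zeta.$$

*Proof.* Append one snapshot of the output policy to the run. Its expected cost is $\mathbb E\,j(\hat\pi)$. Couple the runs in $M_{\rm ref}$ and $M_\theta$, using the same internal randomness and the same draws of $\nu$. Couple each other draw maximally while the histories agree.

The probability of any disagreement is at most the expected sum, along the reference run, of the total variation distances for its at most $n+1$ policies. The law of that run does not depend on $\theta$. Averaging over $\theta$ proves the claim. ∎

**Proof of Theorem 4.3.** Choose a prime $A\in[\sqrt H,4\sqrt H]$, and set

$$\kappa=\min\{H\ln\mathcal C,\ \ln H\},\qquad L=\lfloor\kappa(A-1)\rfloor.$$

*Construction.* Actions are elements of $\mathbb F_A$. For an arbitrary dimension $m$, the states are the pairs $(\ell,x)$ with $1\le\ell\le L$ and $x\in\mathbb F_A^m$, together with absorbing states *safe* and *dead*. The cost is $1$ at *dead* and $0$ elsewhere.

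The process starts in layer $1$ with uniform $x$. In $M_\theta$, for $\theta\in\mathbb F_A^m$, the action $\langle\theta,x\rangle$ leads to *dead*. Every other action leads to the next layer with a fresh uniform $x$, or to *safe* after layer $L$. In $M_{\rm ref}$, every action in these layers is fatal with probability $1/A$. If $L=0$, estimate (5) below shows that the claimed bound is trivial, so assume $L\ge1$.

*Coverage.* Let $\pi^\star$ play uniformly among the nonfatal actions. It has cost zero, and its state occupancy does not depend on $\theta$. Define $\tilde\nu(s,a)=d_{\pi^\star}(s)/(A-1)$ for all actions in the $L$ layers, and $\tilde\nu=D_{\pi^\star}$ elsewhere. This measure does not depend on $\theta$, dominates $D_{\pi^\star}$, and has mass

$$1+\frac{1-\gamma^L}{A-1}\le1+\frac\kappa H\le\mathcal C.$$

Let $\nu$ be its normalization.

*Information.* Use the inner product $\langle f,g\rangle=\mathbb E_x\sum_af(x,a)g(x,a)$, and put

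$$\psi_\theta(x,a)=\mathbf 1\{a=\langle\theta,x\rangle\}-1/A.$$

These functions have norm at most $1$. They are pairwise orthogonal, because $\langle\theta-\theta',x\rangle$ is uniform for $\theta\ne\theta'$. The restriction $\pi_\ell$ of a policy to layer $\ell$ also has norm at most $1$. Bessel's inequality gives $\sum_\theta\langle\pi_\ell,\psi_\theta\rangle^2\le1$.

The conditional probability of death in layer $\ell$ is $1/A+\langle\pi_\ell,\psi_\theta\rangle$. Given the layer or absorbing state of a snapshot, its law does not depend on the model. Therefore

$$\mathrm{TV}(D^{M_\theta}_\pi,D^{M_{\rm ref}}_\pi)\le\sum_{\ell=1}^L|\langle\pi_\ell,\psi_\theta\rangle|.$$

By Cauchy–Schwarz, the average over $\theta$ is at most $L/\sqrt{|\mathcal M|}\le4H/\sqrt{|\mathcal M|}$.

*Cost.* Since $L/A\ge\kappa-(\kappa+1)/A$ and $e^{-\kappa}\le\mathcal C^{-H}+1/H$, every policy has

$$
\begin{aligned}
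j_{M_{\rm ref}}(\pi)&\ge\gamma^L(1-e^{-L/A})\\
&\ge1-e^{-\kappa}-\frac{\kappa+1}A-\frac LH\ \ge\ 1-\mathcal C^{-H}-\frac{7\ln H}{\sqrt H}.
\end{aligned} \tag{5}
$$

Lemma A.1 completes the proof. ∎

### A.2 Proof for Section 5

**Proof of Lemma 5.1.** Let $V^\circ\in[0,H]$ be the value of $\pi^\circ$ for the reward $1-c$. Put $g(s)=\max_aQ(s,a)-V(s)\in[0,G]$ and $U=\{s:d_\pi(s)<\delta q(s)\}$.

On $U$ we have $V\ge b_\pi\ge H\ge V^\circ$. At every state, the Bellman equations give

$$V^\circ-V=\big(Q(\cdot,\pi^\circ)-V\big)-b_\pi+\gamma M^\star_{\pi^\circ}(V^\circ-V).$$

Thus $F=(V^\circ-V)_+$ satisfies $F\le\mathbf 1_{U^c}\,g+\gamma M^\star_{\pi^\circ}F$. Unrolling this inequality, and using $q\le d_\pi/\delta$ outside $U$, gives

$$
(1-\gamma)\langle\omega,V^\circ-V\rangle\le\langle d_{\pi^\circ},\mathbf 1_{U^c}g\rangle\le\mathcal C\langle q,\mathbf 1_{U^c}g\rangle+G\eta\le\frac{\mathcal C}\delta\mathrm{Adv}(\pi)+G\eta.
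$$

The left side equals $j(\pi)-j(\pi^\circ)-\langle d_\pi,b_\pi\rangle$, and $\langle d_\pi,b_\pi\rangle\le\lambda$. ∎

### A.3 Proofs for Section 6

**Proof of Lemma 6.1.** Write $\pi'=(1-t)\pi+t\sigma$, $d=d_\pi$, $d'=d_{\pi'}$ and $u=t^2A/\alpha$. Our parameters give $Hu\le1/2$. Since $\pi$ plays every action, $d'$ vanishes wherever $d$ does. At every state,

$$\sum_a\frac{\pi'(a\mid s)^2}{\pi(a\mid s)}=1+t^2\chi^2(\sigma(s)\,\|\,\pi(s))\le1+u.$$

The likelihood ratio of a path with $i$ actions thus has second moment at most $(1+u)^i$. Data processing gives

$$1+\chi^2(d'\|d)\le(1-\gamma)\sum_{i\ge0}\gamma^i(1+u)^i=\frac1{1-\gamma Hu}\le1+2Hu.$$

Hence $\sum D_{\pi'}^2/D_\pi\le(1+2Hu)(1+u)\le3$.

For the second claim, apply $\ln(1+x)\ge x-x^2/(1+x)$ with $x=(d'-d)/(d+\delta q)$. Writing $r=1-c+b_\pi$, we get

$$
\begin{aligned}
\Phi(\pi')-\Phi(\pi)&\ge\langle D_{\pi'}-D_\pi,r\rangle-\sum_{s:\,q(s)>0}\frac{\lambda q\,(d'-d)^2}{(d+\delta q)(d'+\delta q)}\\
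&\ge\langle D_{\pi'}-D_\pi,r\rangle-2H\chi^2(d'\|d).
\end{aligned}
$$

By F2, the inner product equals $t\,\mathbb E_{d'}[Q(s,\sigma)-V(s)]$. Coupling the episodes gives $\|d'-d\|_1\le2Ht$, so replacing $d'$ by $d$ changes this term by at most $2GHt^2=6H^3t^2$.

Let $\sigma$ be greedy for $Q$ with probability $1-\alpha$ and uniform otherwise. Then

$$\Phi(\pi')-\Phi(\pi)\ge t\,(\mathrm{Adv}(\pi)-\alpha G)-(6H^3+4H^2A/\alpha)\,t^2.$$

Finally, $\alpha G=\xi$. Also $6H^3\le H^2A/\alpha$, so the last term is at most $t\xi$. ∎

**Proof of Theorem 6.2.** For a fixed policy, (3) is $3H$-Lipschitz in the state occupancy, in $\ell_1$. A local fit therefore predicts $\Phi$ on $\mathcal N(\pi)$ within $3H\Delta=t\xi/2$.

Each accepted step increases the true $\Phi$ by at least $t\xi$. Since $-1\le\Phi\le2H$, the iteration bound follows. At termination, no neighbor has true gain $3t\xi$ or more, so Lemma 6.1 gives $\mathrm{Adv}(\hat\pi)<5\xi$. Lemmas 4.1 and 5.1 now yield

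$$j(\hat\pi)-j(\pi^\star)\le\lambda+\frac{10\,\mathcal CH\xi}\lambda+(G+1)\eta\le\epsilon.\qquad\blacksquare$$

### A.4 Proofs for Section 7

Define the signed error vector

$$e(\pi,M)=\gamma\sum_{s,a}D_\pi(s,a)\,\big(M(\cdot\mid s,a)-M^\star(\cdot\mid s,a)\big).$$

Its inner products with value functions are signed moments of the kind used in (1). The flow equation $d^M_\pi(I-\gamma M_\pi)=(1-\gamma)\omega$ gives $(d^M_\pi-d_\pi)(I-\gamma M_\pi)=e(\pi,M)$. Consequently,

$$
\tfrac12\|e(\pi,M)\|_1\le\|d^M_\pi-d_\pi\|_1\le H\|e(\pi,M)\|_1. \tag{6}
$$

**Lemma A.2.** *Let $\mu\in(0,1]$ and $W\ge1$. Suppose vectors $w_1,x_1,\dots,w_n,x_n$ in a Euclidean space satisfy*

$$\|w_i\|\le1,\qquad\|x_i\|\le2,\qquad\langle w_i,x_i\rangle\ge\mu,\qquad|\langle w_l,x_i\rangle|\le\frac\mu{4\sqrt n}\quad(l<i).$$

*If every $x_i$ is within $\mu/4$ of a common subspace of dimension at most $W$, then $n\le11W\ln(8/\mu)$.*

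*Proof.* Put $\varrho=\mu^2/16$ and $\Sigma_l=\varrho I+\sum_{i>l}x_ix_i^\top$. Then $w_l^\top\Sigma_lw_l\le2\varrho$, so Cauchy–Schwarz gives $x_l^\top\Sigma_l^{-1}x_l\ge\mu^2/(2\varrho)=8$. The matrix determinant lemma yields $\det(\Sigma_0/\varrho)\ge9^n$.

The eigenvalues of $\sum_ix_ix_i^\top$ sum to at most $4n$. By the subspace assumption, those after the largest $W$ sum to at most $n\varrho$. Therefore

$$n\ln9\le W\ln\!\Big(1+\frac{64n}{W\mu^2}\Big)+n\le2W\ln(8/\mu)+2n.$$

The second step uses $\ln(1+Kz)\le\ln K+z$ for $K\ge1$ and $z\ge0$. Since $2/(\ln9-2)<11$, the claim follows. ∎

**Proof of Lemma 7.1.** The true model is never deleted, so the stopping condition guarantees a local fit.

Suppose the loop runs for $N$ rounds, with policies $\pi_1,\dots,\pi_N$. In round $i$, one of the two disagreeing models, say $M_i$, mispredicts $d_{\pi_i}$ by more than $\Delta/2$. Having survived the earlier rounds, it predicts $d_{\pi_l}$ within $2\tau$ for every $l<i$. By (6),

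$$\|e(\pi_i,M_i)\|_1>\frac\Delta{2H},\qquad\|e(\pi_l,M_i)\|_1\le4\tau\quad(l<i).$$

Let $v_i$ be the sign vector of $e(\pi_i,M_i)$. In $L_2(D_\pi;\mathbb R^k)$, define

$$x_i=h_{M_i}-h_{M^\star},\qquad w_i(s,a,y)=\frac\gamma{\sqrt{3k}}\,\frac{D_{\pi_i}(s,a)}{D_\pi(s,a)}\,(P_yv_i)(s,a).$$

Then $\|x_i\|\le2$, and Lemma 6.1 gives $\|w_i\|\le1$. Moreover,

$$\langle w_l,x_i\rangle=\frac{\langle v_l,e(\pi_l,M_i)\rangle}{\sqrt{3k}}.$$

This is at least $\mu$ for $l=i$. For $l<i$, its absolute value is at most $4\tau=\mu/(4\sqrt N)$. The definition of width, with $\rho=D_\pi$, places every $x_i$ within $\mu/4$ of one subspace of dimension at most $W$. Lemma A.2 now contradicts the choice of $N$. ∎

**Proof of Theorem 7.2.** By Theorem 6.2 and Lemma 7.1, at most $T=N(1+3H/(t\xi))$ occupancy estimates are requested as long as they are all accurate. Obtain each from fresh snapshots by applying F3 to $\{d^M_{\pi'}:M\in\mathcal M\}$, with accuracy $\tau$ and failure probability $0.09/T$. Both $T$ and $1/\tau$ are polynomial in the stated parameters. A union bound with Lemma 4.1 proves the first claim.

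For kernel gates, the operator $\mathbb E_\rho[\varphi\otimes\varphi]$ has trace at most $1$. At most $R^2/\beta^2$ of its eigenvalues exceed $\beta^2/R^2$. Projecting each $w_{M,y}$ onto the corresponding eigenvectors changes the gate by at most $\beta$ in $L_2(\rho;\mathbb R^k)$. The projected gates lie in a space of dimension at most $kR^2/\beta^2$. ∎

**Proof of Theorem 7.3.** Take $\gamma=1/2$. The start state is a uniform $x\in\{0,1\}^m$. Action $a\in\{\pm1\}$ leads to $(x,a,i)$, where $i$ is uniform on $\{1,\dots,m\}$.

Let $z_i=+1$ if the integer inner product $\langle\theta,x\rangle$ is at least $i$, and $z_i=-1$ otherwise. From $(x,a,i)$, both actions lead to *safe* if $a(-1)^iz_i=1$, and to *dead* otherwise. These states are absorbing, and only *dead* has a cost, equal to $1$. The two values of $z_i$ specify the two modes. In $M_{\rm ref}$, a fair coin decides between *safe* and *dead*.

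Let $\chi_\theta(x)=(-1)^{\langle\theta,x\rangle}$. Since $m$ is odd, $\sum_{i=1}^m(-1)^iz_i=\chi_\theta(x)$. A policy with mean first action $u(x)$ therefore reaches *safe* with probability

$$\frac12+\frac{\hat u(\theta)}{2m},\qquad\text{where }\hat u(\theta)=\mathbb E_x[u(x)\chi_\theta(x)].$$

In particular, the uniform policy's occupancy does not depend on $\theta$. The policy that plays $\chi_\theta(x)$ first and uniformly afterward is optimal, and is covered with $\mathcal C=2$. Its cost is $1/8-1/(8m)$, whereas every policy costs $1/8$ in $M_{\rm ref}$.

Finally, $\mathrm{TV}(D^{M_\theta}_\pi,D^{M_{\rm ref}}_\pi)=|\hat u(\theta)|/(8m)$. By Parseval's identity and Cauchy–Schwarz, its average over $\theta$ is at most $2^{-m/2}/(8m)$. Apply Lemma A.1. ∎

**Proof of Theorem 7.4.** At policy $\pi$, apply F3 to the candidate laws $D^M_\pi(s,a)M(s'\mid s,a)$ with accuracy $\zeta=\Delta^2/(12H^2)$. The selected model $\hat M$ matches both the joint law and its $(s,a)$ marginal within $\zeta$. Hence

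$$\mathbb E_{D_\pi}\|\hat M(s,a)-M^\star(s,a)\|_1\le2\zeta.$$

The integrand is at most $2$, so its second moment is at most $4\zeta$. For every $\pi'\in\mathcal N(\pi)$, inequality (6), Cauchy–Schwarz and Lemma 6.1 give

$$\|d^{\hat M}_{\pi'}-d_{\pi'}\|_1\le H\,\mathbb E_{D_{\pi'}}\|\hat M(s,a)-M^\star(s,a)\|_1\le H\sqrt{12\zeta}=\Delta.$$

Thus $\hat M$ is a local fit. Theorem 6.2 and a union bound over its iterations complete the proof. ∎
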